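\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathfrak{p}}

\title{\bf Invertibility of Seasonal FIEGARCH Processes:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Lopes and Prass that the log-volatility of a seasonal FIEGARCH
  process is invertible exactly when the differencing parameter $d$ lies in $(-1,0.5)$. The proof uses only
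  power series coefficients, with no spectral densities, weighted Fourier inequalities or regular variation.
  In the difficult range $-1<d<0$, the error made by truncating the fractional filter has nonnegative
  coefficients which are uniformly small and have sum at most one. Their sum of squares is therefore small.
  The seasonal period and the ARMA factor are then handled by dominated convergence.
\end{abstract}

\section*{Introduction}

In the FIEGARCH model of \cite{BM1996}, the logarithm of the conditional variance of a return is a
fractionally integrated filter of past shocks. To describe volatility that is both persistent and periodic,
\cite{LP2013} study the seasonal version SFIEGARCH$(p,d,q)_s$, in which the fractional filter acts at lag $s$.
They establish its existence, stationarity, ergodicity and invertibility. The first three properties follow by
standard arguments once the filter is known to be square summable. The central result, and the subject of this
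paper, is the fourth (their theorem 1.3): the shocks are recovered from the log-volatility by a mean square
convergent autoregressive series if and only if $-1<d<0.5$. The difficulty is that, for $d\leq-0.5$, the
autoregressive coefficients are not even square summable.

Lopes and Prass adapt a spectral argument of \cite{BP2007}. They split the spectral density into two factors.
One factor is shown to be bounded with an integrable reciprocal, by regular variation estimates near each
seasonal frequency. The other satisfies Muckenhoupt's condition $A_2$. The convergence itself is then supplied
by theorems 3 and 4 of \cite{B1985}, which rest on the theory of Fourier series in weighted spaces.

Here the truncation error is estimated directly. Its coefficients can be written in two ways, one showing that
they are nonnegative and the other that they are small. The tools required are the binomial series, the
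triangle inequality and dominated convergence, and no result from the papers just mentioned is used. The
nonnegativity is known from renewal theory and from the work of \cite{DL2001}; Remark \ref{rem:credit} says
what is borrowed.

Section \ref{sec:model} recalls the model and settles its existence. Section \ref{sec:inv} states the key
estimate and the theorem, and relates them to earlier work. Section \ref{sec:concl} concludes. The proofs are
collected in Appendix A.

\section{SFIEGARCH Process}\label{sec:model}

This section fixes the notation and determines the values of $d$ for which the model is defined.

For a power series $u(z)=\sum_{k\geq0}u_kz^k$, put $\|u\|_1:=\sum_k|u_k|$ and
$\|u\|_2:=(\sum_k|u_k|^2)^{1/2}$. Its truncation is $S_nu(z):=\sum_{k=0}^nu_kz^k$, with $S_nu:=0$ for $n<0$.
Neither norm changes when $u(z)$ is replaced by $z^ju(z^s)$, for integers $j\geq0$ and $s\geq1$. In
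particular, the triangle inequality applied to $uv=\sum_ju_jz^jv$ gives
\begin{equation}\label{eq:young}
  \|uv\|_2\leq\|u\|_1\|v\|_2.
\end{equation}

\begin{defn}\label{defn:model}
  Let $\{Z_t\}_{t\in\Z}$ be i.i.d.\ with mean zero and variance one, let $\omega,\theta,\gamma,d\in\R$, and
  let $s\geq1$ be an integer. Set $g(x):=\theta x+\gamma(|x|-\E|Z_0|)$ and $\varepsilon_t:=g(Z_{t-1})$. Let
  $\alpha$ and $\beta$ be real polynomials of degrees $p$ and $q$, without common roots, such that
  $\alpha(0)=\beta(0)=1$ and $\beta(z)\neq0$ for $|z|\leq1$. Write
  \[
    \lambda(z):=\frac{\alpha(z)}{\beta(z)}(1-z^s)^{-d}=\sum_{k=0}^\infty\lambda_{d,k}z^k,\qquad |z|<1.
  \]
  The SFIEGARCH$(p,d,q)_s$ process is $X_t=\sigma_tZ_t$, $t\in\Z$, where
  \begin{equation}\label{eq:Y}
    Y_t:=\ln(\sigma_t^2)-\omega=\sum_{k=0}^\infty\lambda_{d,k}\,\varepsilon_{t-k}.
  \end{equation}
\end{defn}

The variables $\varepsilon_t$ are i.i.d.\ with mean zero and finite variance $\sigma_g^2$. Hence, with $\B$
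the backward shift, $u(\B)\varepsilon_t:=\sum_ku_k\varepsilon_{t-k}$ converges in $L^2$ whenever
$\|u\|_2<\infty$, and
\begin{equation}\label{eq:isometry}
  \E\big(|u(\B)\varepsilon_t|^2\big)=\sigma_g^2\|u\|_2^2.
\end{equation}

\begin{remark}\label{rem:degenerate}
  We assume below that $\sigma_g^2>0$. Lopes and Prass express nondegeneracy by asking that $\theta$ and
  $\gamma$ are not both zero, but this still allows $\sigma_g^2=0$: take $\theta=0$ and $Z_0=\pm1$ with equal
  probabilities. When $\sigma_g^2=0$, all $\varepsilon_t$ and $Y_t$ vanish and invertibility holds trivially
  for every $d$. Thus our assumption loses nothing in the ``if'' part of their theorem, and it is
  indispensable for the ``only if'' part.
\end{remark}

As in that theorem, we assume from now on that $\alpha(z)\neq0$ for $|z|\leq1$. Define
\[
  f:=\frac{\alpha}{\beta},\qquad h:=\frac{\beta}{\alpha},\qquad a(z):=(1-z)^{-d},\qquad b(z):=(1-z)^{d},
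\]
so that
\[
  \lambda(z)=f(z)a(z^s)\qquad\mbox{and}\qquad
  \tilde\lambda(z):=\frac1{\lambda(z)}=h(z)b(z^s)=\sum_{k=0}^\infty\tilde\lambda_{d,k}z^k .
\]
Both $f$ and $h$ are analytic in a disk of radius greater than one, so $\|f\|_1$ and $\|h\|_1$ are finite. The
coefficients of $a$ and $b$ are $a_0=b_0=1$ and
\[
  a_k=\prod_{i=1}^k\frac{i-1+d}{i},\qquad b_k=\prod_{i=1}^k\frac{i-1-d}{i},\qquad k\geq1.
\]
By Stirling's formula, $a_k\sim k^{d-1}/\Gamma(d)$ unless $a$ is a polynomial, and
$b_k\sim k^{-d-1}/\Gamma(-d)$ unless $b$ is a polynomial. We need only the following immediate consequences.
\begin{itemize}
\item[{\bf P1.}] $\|a\|_2<\infty$ if and only if $d<0.5$.
\item[{\bf P2.}] If $d\geq0$, then $\|b\|_1<\infty$.
\item[{\bf P3.}] If $-1<d<0$, then $a_k<0$ for all $k\geq1$, while $b_k$ is positive and decreases to zero.
\item[{\bf P4.}] If $d\leq-1$, then $b_k\geq1$ for all $k$.
\end{itemize}

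Lemma \ref{lemma:exist} accounts for the endpoint $0.5$. It also shows that the mode of convergence chosen in
\eqref{eq:Y} is immaterial.

\begin{lemma}\label{lemma:exist}
  Suppose that $\sigma_g^2>0$ and that $\alpha(z)\neq0$ for $|z|\leq1$. If $d<0.5$, then
  $\|\lambda\|_2<\infty$ and the series \eqref{eq:Y} converges in $L^2$ and almost surely. If $d\geq0.5$, it
  does not converge even in probability.
\end{lemma}

\section{Invertibility}\label{sec:inv}

We first consider the fractional filter alone, with no seasonal period and no ARMA factor. The error made by
truncating its inverse at lag $n$ is described by
\begin{equation}\label{eq:R}
  R_n:=1-a\,S_nb=a\,(b-S_nb),\qquad n\in\Z.
\end{equation}
The two expressions agree because $ab=1$. Note that $R_n=1$ for $n<0$.

\begin{lemma}\label{lemma:key}
  For every $n\geq0$,
  \[
    \|R_n\|_2\leq\|a\|_2\sum_{k>n}|b_k|\quad\mbox{if } 0\leq d<0.5,
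    \qquad\mbox{and}\qquad
    \|R_n\|_2^2\leq b_{n+1}\quad\mbox{if } -1<d<0.
  \]
  In both cases, $\{\|R_n\|_2\}_{n\in\Z}$ is bounded and tends to zero as $n\to\infty$.
\end{lemma}

For ARFIMA processes, \cite{H1981} gives invertibility for $|d|<0.5$. The larger range $(-1,0.5)$ is due to
\cite{B1985} for fractional noise; for general ARFIMA processes see \cite{O1993} and \cite{BP2007}. In the
seasonal case, \cite{BL2009} cover $|d|<0.5$. The full statement below is theorem 1.3 of \cite{LP2013}, read
with Remark \ref{rem:degenerate}.

\begin{thm}\label{thm:main}
  In the setting of Definition \ref{defn:model}, suppose that $\sigma_g^2>0$ and that $\alpha(z)\neq0$ for
  $|z|\leq1$. Then $d\in(-1,0.5)$ is necessary and sufficient for $\{Y_t\}_{t\in\Z}$ to be well defined and to
  satisfy
  \begin{equation}\label{eq:inv}
    \lim_{m\to\infty}\E\bigg(\bigg|\sum_{k=0}^m\tilde\lambda_{d,k}Y_{t-k}-g(Z_{t-1})\bigg|^{\p}\bigg)=0,
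    \qquad\mbox{for all } 0<\p\leq2 \mbox{ and } t\in\Z.
  \end{equation}
\end{thm}

\begin{example}
  Let $p=q=0$. For $\p=2$, the expectation in \eqref{eq:inv} equals
  $\sigma_g^2\|R_{\lfloor m/s\rfloor}\|_2^2$. If $-1<d<0$, Lemma \ref{lemma:key} bounds it by
  $\sigma_g^2\,b_{\lfloor m/s\rfloor+1}=O(m^{-1-d})$. If $d=-1$, then $R_n(z)=z^{n+1}$. The coefficients are
  still nonnegative with sum one, but they no longer spread out, and the expectation equals $\sigma_g^2$ for
  every $m$.
\end{example}

\begin{remark}\label{rem:credit}
  For $-1<d<0$, the series $1-a$ generates a probability law, the Sibuya distribution, and $\{b_k\}$ is its
  renewal sequence \citep[for renewal sequences see][chapter XIII]{F1968}. The coefficient of $z^j$ in $R_n$
  is the probability that the first renewal after time $n$ occurs at time $j$. It cannot exceed the
  probability $b_j$ that a renewal occurs at time $j$. These facts are classical, and the appendix checks them
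  directly.

  The closest earlier argument that we recall is in operator ergodic theory. \cite{DL2001} use the
  nonnegativity and unit sum of these coefficients to invert fractional powers of $I-T$, for a contraction
  $T$; see \cite{HT2010} and \cite{AGL2023} for extensions. In that approach positivity gives a uniform bound
  on the error operators, and convergence comes from a further approximation by elements of the range of
  $I-T$. Here the pointwise bound by $b_j$ gives convergence at once, with a rate. Our passage from Lemma
  \ref{lemma:key} to Theorem \ref{thm:main} follows the usual proof of Mertens' theorem on Cauchy products.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have reproved the invertibility theorem for SFIEGARCH$(p,d,q)_s$ processes, for all $p$, $q$ and $s$, by
elementary estimates on coefficients. The condition $d<0.5$ says that $\{a_k\}$ is square summable, and the
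condition $d>-1$ says that $b_k\to0$. The weighted Fourier analysis of the original proof is replaced by the
inequality $\|R_n\|_2^2\leq b_{n+1}$. Neither the seasonal frequencies nor the value $d=-0.5$ needs separate
treatment. The ARMA factor enters only through the absolute summability of the coefficients of $\alpha/\beta$
and $\beta/\alpha$.

\appendix
\section*{Appendix A: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsubsection*{Proof of Lemma \ref{lemma:exist}:}

Since $\lambda(z)=f(z)a(z^s)$ and $a(z^s)=h(z)\lambda(z)$, inequality \eqref{eq:young} and P1 show that
$\|\lambda\|_2<\infty$ if and only if $d<0.5$. In that case \eqref{eq:Y} is a series of independent centered
variables with summable variances, so it converges in $L^2$ and almost surely.

The converse is a standard fact, which we include for completeness. Suppose that \eqref{eq:Y} converges in
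probability. Its terms then tend to zero in probability, so $\lambda_{d,k}\to0$. The characteristic function
$\varphi$ of $\varepsilon_0$ satisfies $|\varphi(x)|\leq\exp\{-\sigma_g^2x^2/4\}$ near zero. Hence, for small
$x\neq0$,
\[
  0<\big|\E(e^{ixY_t})\big|=\prod_{k=0}^\infty|\varphi(\lambda_{d,k}x)|
  \leq\exp\big\{-\sigma_g^2x^2\|\lambda\|_2^2/4\big\},
\]
which forces $\|\lambda\|_2<\infty$. \qed

\subsubsection*{Proof of Lemma \ref{lemma:key}:}

For $0\leq d<0.5$, apply \eqref{eq:young} to $R_n=(b-S_nb)\,a$. The resulting bound is finite and tends to
zero, by P1 and P2.

Let $-1<d<0$ and write $R_n(z)=\sum_jr_jz^j$. The second expression in \eqref{eq:R} shows that $r_j=0$ for
$j\leq n$. For $j>n$, the two expressions in \eqref{eq:R} and P3 give
\[
  r_j=-\sum_{k=0}^nb_ka_{j-k}\geq0
  \qquad\mbox{and}\qquad
  r_j=b_j+\sum_{n<k<j}b_ka_{j-k}\leq b_j\leq b_{n+1}.
\]
For $0<x<1$ we have $R_n(x)=1-(1-x)^{-d}S_nb(x)\leq1$, and letting $x\uparrow1$ yields $\sum_jr_j\leq1$.
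Therefore
\[
  \|R_n\|_2^2=\sum_jr_j^2\leq b_{n+1}\sum_jr_j\leq b_{n+1},
\]
which tends to zero by P3. \qed

\subsubsection*{Proof of Theorem \ref{thm:main}:}

By Lemma \ref{lemma:exist}, we may assume that $d<0.5$, and we must show that \eqref{eq:inv} holds if and only
if $d>-1$. Put
\[
  D_m:=1-\lambda\,S_m\tilde\lambda=\lambda\,(\tilde\lambda-S_m\tilde\lambda).
\]
Then $g(Z_{t-1})-\sum_{k=0}^m\tilde\lambda_{d,k}Y_{t-k}=D_m(\B)\varepsilon_t$, since the sum is a finite
combination of $L^2$ convergent series. By Jensen's inequality, the case $\p=2$ of \eqref{eq:inv} implies the
others. Thus, by \eqref{eq:isometry}, condition \eqref{eq:inv} is equivalent to $\|D_m\|_2\to0$.

Suppose that $d>-1$. The terms $h_jb_kz^{j+sk}$ of $\tilde\lambda(z)=h(z)b(z^s)$ that have degree at most $m$
are those with $k\leq\lfloor(m-j)/s\rfloor$. Hence
\[
  S_m\tilde\lambda(z)=\sum_{j=0}^\infty h_jz^j\,\big(S_{\lfloor(m-j)/s\rfloor}b\big)(z^s).
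\]
Multiplying by $\lambda(z)=f(z)a(z^s)$, and using $a\,S_nb=1-R_n$ and $fh=1$, we obtain
\[
  D_m(z)=f(z)\sum_{j=0}^\infty h_jz^jR_{\lfloor(m-j)/s\rfloor}(z^s).
\]
By \eqref{eq:young} and the triangle inequality,
\begin{equation}\label{eq:bound}
  \|D_m\|_2\leq\|f\|_1\sum_{j=0}^\infty|h_j|\,\big\|R_{\lfloor(m-j)/s\rfloor}\big\|_2 .
\end{equation}
By Lemma \ref{lemma:key}, the norms in this sum are uniformly bounded, and each tends to zero as $m\to\infty$.
Since $\|h\|_1<\infty$, dominated convergence gives $\|D_m\|_2\to0$.

Conversely, suppose that $\|D_m\|_2\to0$. Since $\lambda_{d,0}=1$, the coefficient of $z^{m+1}$ in
$D_m=\lambda\,(\tilde\lambda-S_m\tilde\lambda)$ is $\tilde\lambda_{d,m+1}$. Hence $\tilde\lambda_{d,k}\to0$.
From $b(z^s)=f(z)\tilde\lambda(z)$ and $\|f\|_1<\infty$, dominated convergence gives
\[
  b_k=\sum_{j=0}^{sk}f_j\,\tilde\lambda_{d,sk-j}\longrightarrow0,\qquad\mbox{as } k\to\infty.
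\]
By P4, this requires $d>-1$. \qed

\end{document}
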